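\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Strongly Convex Hessian Fittings with Singular Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
X.-L. Li proved that the Hessian fitting criterion of preconditioned stochastic gradient descent (PSGD) is strongly convex in the general linear group, modulo rotations, provided that the Hessian is nonsingular. We show that this hypothesis can be weakened drastically in structured Lie groups. In any connected matrix Lie group closed under scaling and transposition, it suffices that no nonzero generator with real spectrum annihilates the Hessian. Our main result is an exact condition for Kronecker products of two factors: the criterion is globally strongly convex if and only if the data matrices cannot be block diagonalized simultaneously. For a $k\times k$ parameter matrix, three generic samples therefore give strong convexity, and order $k$ Gaussian samples are necessary and sufficient for a dimension-free modulus, whereas nonsingularity takes $k^2$ samples. We also prove that the basic self-normalized stochastic fitting iteration converges linearly from every initial guess, for positive definite Hessians and normalized step sizes below $2/3$.
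\end{abstract}

\begin{IEEEkeywords}
Hessian fitting, Lie group, strong convexity, Kronecker product preconditioner, indecomposability, linear convergence.
\end{IEEEkeywords}

\section{Introduction}

The preconditioned stochastic gradient descent (PSGD) method \cite{Li18} learns a preconditioner $P\succ 0$ from pairs $(v,h)$ of vectors in $\R^n$. Here $v\sim\mathcal{N}(0,I)$, and $h$ is a Hessian-vector product along $v$ or a stochastic gradient. The method minimizes the average of $h^TPh+v^TP^{-1}v$, which is
\begin{equation}\label{cP}
 c(P)=\tr(PA+P^{-1}),\qquad A=E[hh^T].
\end{equation}
It writes $P=Q^TQ$ and moves $Q$ inside a Lie group. We put $H=A^{0.5}$. For exact Hessian-vector products, $H$ is the absolute value of the Hessian.

The main theorem of Li \cite[Prop.~5]{Li24} states that (\ref{cP}) is strongly convex in GL$(n,\R)$ modulo rotations when $\lambda_{\min}(H)>0$. Precisely, for $dQ=\cE Q$ with $\cE$ symmetric, the second order term of $c$ is at least $2\sqrt3\,\lambda_{\min}(H)\|\cE\|_F^2$. This bound is inherited by subgroups, but it says nothing when $A$ is singular. That is the usual situation at large scale, since an average of fewer than $n$ outer products always is singular. It is also the situation in which one uses small groups, such as the Kronecker products $Q=Q_2\otimes Q_1$. The closest other results known to us are the following.
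\begin{enumerate}
\item Convexity of $\tr(PA)$ along geodesics is classical \cite{KN,Wiesel}. Strong geodesic convexity of sums of $\tr(WP^{-1}+W^{-1}P)$ on the full cone, with $W\succ0$, is noted in \cite{DR}. Geodesic convexity of the condition number over structured groups is proved in \cite{DET}.
\item For the Gaussian likelihood with Kronecker covariance, Franks, Oliveira, Ramachandran and Walter \cite{FORW} prove strong convexity near the true parameter for random data. Parshakova, Gower and Orenstein \cite{PGO} use its strict geodesic convexity, with a positive definite target, to fit whitening preconditioners.
\item Derksen and Makam \cite{DM} find the sample sizes for existence and uniqueness of the maximizer of that likelihood by treating the data as a quiver representation. We borrow this point of view, for a different criterion and a different property.
\item Randomized quasi-Newton updates converge linearly to the inverse Hessian \cite{GR}. For the stochastic PSGD update, linear convergence is inferred in \cite{Li24} from standard convex theory and supported by experiments, but it is not proved there.
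\end{enumerate}

Our main contribution is Proposition 4 in Section IV.B, a necessary and sufficient condition for \emph{global} strong convexity in Kronecker product groups with two factors. It holds for every $A\succeq0$ and comes with a computable lower bound on the modulus. The difficulty is that the group is not compact, so the data might split approximately in bases that become ever more ill-conditioned. We rule this out with a winding number argument. The result determines the least possible rank of $A$ exactly. Proposition 2 gives a sufficient condition that allows singular $A$ in general groups, and Proposition 7 proves global linear convergence of the stochastic iteration. Table I compares the conditions.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and ${\rm vec}$ for column stacking. Thus $(Q_2\otimes Q_1){\rm vec}(W)={\rm vec}(Q_1WQ_2^T)$. The group GL$^+(n,\R)$ consists of the matrices with positive determinant, and gives the same preconditioners as GL$(n,\R)$.

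\begin{table}[h]
\caption{Conditions for global strong convexity of criterion (\ref{cP}).}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Group & Condition on $A$ & Reference\\
\hline
GL$(n,\R)$ & $A\succ0$ & \cite[Prop.~5]{Li24}\\
Any admissible group & $XA\neq0$ for all generators $X\ne0$ with real spectrum (sufficient) & Proposition 2\\
$Q_2\otimes Q_1$ & indecomposable (necessary and sufficient) & Proposition 4\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Strong Convexity of Hessian Fittings: an Overview}

\subsection{The Problem Setups}

We call a closed connected subgroup $G$ of GL$(n,\R)$ \emph{admissible} if it is closed under transposition and contains $tI$ for all $t>0$. Examples are GL$^+(n,\R)$, the identity components of the diagonal and block diagonal groups, and Kronecker products of any number of these.

Let $\mathfrak g$ be the Lie algebra of $G$, i.e., its space of generators, and let $\mathfrak p$ be the subspace of symmetric generators. Put $K=G\cap O(n)$, and fix a maximal commuting subspace $\mathfrak a\subset\mathfrak p$ with an orthonormal common eigenbasis $u_1,\ldots,u_n$. We use two standard facts \cite[Ch.~VII]{Knapp}: $G=K\exp(\mathfrak p)$, and for each $\cE\in\mathfrak p$ there is a $U\in K$ with $U\cE U^T\in\mathfrak a$. By the first fact, every preconditioner in the group is reached from any $Q\in G$ along a geodesic $P(s)=Q^Te^{2s\cE}Q$ with $\cE\in\mathfrak p$.

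\subsection{Second Order Terms of Criterion (\ref{cP}) and Its Modulus}

We have $c(Q^TQ)=\|QH\|_F^2+\|Q^{-1}\|_F^2$. For $\cE\in\mathfrak p$, the second order term in the local coordinate $dQ=\cE Q$ of \cite{Li24}, and the second derivative of $c(P(s))$ at $s=0$, are
\begin{equation}\label{second}
 \|\cE QH\|_F^2+3\|Q^{-1}\cE\|_F^2
 \qquad{\rm and}\qquad
 4\|\cE QH\|_F^2+4\|Q^{-1}\cE\|_F^2,
\end{equation}
respectively. Define the \emph{modulus}
\begin{equation}\label{kappa}
 \kappa_G(A)=\inf_{Q\in G,\;0\ne\cE\in\mathfrak p}
 \frac{\|\cE QH\|_F\,\|Q^{-1}\cE\|_F}{\|\cE\|_F^2}.
\end{equation}
Replace $Q$ by $tQ$ and take the infimum over $t>0$. This shows that the best uniform lower bounds for the two expressions in (\ref{second}) are exactly $2\sqrt3\,\kappa_G(A)\|\cE\|_F^2$ and $8\kappa_G(A)\|\cE\|_F^2$. Hence strong convexity in the sense of \cite{Li24} and geodesic strong convexity both mean $\kappa_G(A)>0$. In this notation, \cite[Prop.~5]{Li24} reads $\kappa_G(A)\ge\lambda_{\min}(H)$.

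The modulus is monotone in $A$. A positive modulus for a singular $A$ therefore bounds that of the damped matrix $A+\eta^2I$ uniformly in $\eta$, while the eigenvalue bound gives only $\eta$. We record the usual consequence of strong convexity.

\emph{Proposition 1: }Let $\kappa=\kappa_G(A)>0$. Then $c$ has a unique minimizer in $\{Q^TQ\,|\,Q\in G\}$, with value $c_*$ say. Let $N$ be the orthogonal projection of $QAQ^T-Q^{-T}Q^{-1}$ onto $\mathfrak p$. The step $Q\leftarrow e^{-N/(4c)}Q$, with $c=c(Q^TQ)$, multiplies $c-c_*$ by at most $1-\kappa/c$.

\emph{Proof: }By (\ref{second}), $c(P(1))\ge c+2\tr(N\cE)+4\kappa\|\cE\|_F^2$. This gives existence, uniqueness, and $c-c_*\le\|N\|_F^2/(4\kappa)$. Take $\cE=-N/(4c)$. Since $\|N\|_F\le c$, we have $\|\cE\|\le1/4$. On $[0,1]$, the second derivative of $c(P(s))$ is then at most $4e^{1/2}c\|\cE\|_F^2\le8c\|\cE\|_F^2$. Thus $c(P(1))\le c-\|N\|_F^2/(4c)\le c-\kappa(c-c_*)/c$. \hfill$\square$

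\section{Hessian Fittings in General Lie Groups}

If $XA=0$ for some $X=Q^{-1}\cE Q$ with $Q\in G$ and $0\ne\cE\in\mathfrak p$, then $\cE QH=0$ and $\kappa_G(A)=0$. So the absence of such $X$ is necessary for strong convexity. These $X$ are generators with real spectrum. We now show that excluding all nonzero generators with real spectrum is sufficient. Put
\begin{align*}
 \lambda_G(A)&=\inf\left\{\|Hx\|/\|x\|\;\big|\;x=Q^Tu_i,\ Q\in G,\ 1\le i\le n\right\},\\
 \gamma_G(A)&=\min\left\{\|XH\|_F\;\big|\;X\in\mathfrak g,\ \|X\|_F=1,\ X\mbox{ has real spectrum}\right\}.
\end{align*}
The minimum exists because the matrices with real spectrum form a closed set.

\emph{Proposition 2: }For every admissible $G$ there is a $\theta_G>0$ such that, for all $A\succeq0$,
\begin{equation}\label{general}
 \kappa_G(A)\ge\max\left(\lambda_G(A),\;\theta_G\,\gamma_G(A)\right).
\end{equation}
In particular, $c$ is strongly convex in $G$ if no nonzero $X\in\mathfrak g$ with real spectrum satisfies $XA=0$.

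\emph{Proof: }The ratio in (\ref{kappa}) is unchanged by $(Q,\cE)\mapsto(UQ,U\cE U^T)$ with $U\in K$. We may thus assume that $\cE=\sum_i\alpha_iu_iu_i^T\in\mathfrak a$ and $\|\cE\|_F=1$.

First, $\|Q^Tu_i\|\|Q^{-1}u_i\|\ge u_i^TQQ^{-1}u_i=1$. The Cauchy--Schwarz inequality then gives
\[
 \|\cE QH\|_F\|Q^{-1}\cE\|_F\ge\sum_i\alpha_i^2\,\|HQ^Tu_i\|\,\|Q^{-1}u_i\|\ge\lambda_G(A).
\]

Second, for $F=\sum_if_iu_iu_i^T$ in the unit sphere of $\mathfrak a$, let $\theta(F)$ be half the smallest nonzero $|f_i|$. The inequalities $\alpha_i^2\ge\theta(F)|f_i|$, $1\le i\le n$, hold for all $\cE$ in a neighborhood of $F$. Cover the sphere by finitely many such neighborhoods, and let $\theta_G$ be the least of their constants. For our $\cE$ we get an $F\in\mathfrak a$ with $\|F\|_F=1$ and $F=\cE Z\cE$, where $\|Z\|\le1/\theta_G$. The generator $X=Q^{-1}FQ$ has real spectrum, and $\|X\|_F^2\ge\tr(X^2)=1$. Therefore
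\[
 \gamma_G(A)\le\|XH\|_F=\|(Q^{-1}\cE)Z(\cE QH)\|_F\le\|Q^{-1}\cE\|_F\|\cE QH\|_F/\theta_G,
\]
which proves (\ref{general}). \hfill$\square$

Since $\lambda_G(A)\ge\lambda_{\min}(H)$, Proposition 2 contains \cite[Prop.~5]{Li24}. Taking $Q=I$ and $\cE$ of rank one shows that $\kappa_G=\lambda_G$ in GL$^+(n,\R)$ and in the diagonal group, with values $\lambda_{\min}(H)$ and $\min_iA_{ii}^{0.5}$, respectively.

The gain can be large. Consider $d\ge3$ dense Kronecker factors of equal size $k$, so that $n=k^d$. If a generator annihilates $\sum_ie_i^{\otimes d}$, then it is diagonal: the off-diagonal entries of its $d$ components appear as distinct entries of the resulting tensor. If it also annihilates the all-ones tensor, it is zero. Injectivity of $X\mapsto(Xh_1,Xh_2)$ is the nonvanishing of some minor, so it holds for almost all $h_1,h_2$. Thus two generic samples give strong convexity, where $A\succ0$ takes $k^d$.

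Neither the necessary nor the sufficient condition above is exact for all groups. The Appendix shows that the necessary one can fail to be sufficient. We next prove that it is sufficient for two Kronecker factors.

\section{Hessian Fittings in Kronecker Product Groups}

Let $G=\{Q_2\otimes Q_1\}$, where $Q_i$ is $m_i\times m_i$ and block diagonal with a fixed pattern, each block having positive determinant. This includes dense and diagonal factors. Put $n=m_1m_2$ and $m=m_1+m_2$. Any $A\succeq0$ can be written as
\begin{equation}\label{data}
 A=\sum_{j=1}^r{\rm vec}(W_j){\rm vec}(W_j)^T,\qquad W_j\in\R^{m_1\times m_2}.
\end{equation}

\subsection{Indecomposable Data}

Identify $W_j$ with the $m\times m$ matrix $\left[\begin{smallmatrix}0&W_j\\0&0\end{smallmatrix}\right]$. Write $W=(W_1,\ldots,W_r)$, multiply such tuples by matrices termwise, and put $\|W\|_F^2=\sum_j\|W_j\|_F^2$. Let $\mathcal B$ be the algebra of matrices ${\rm diag}(Y_1,Y_2)$ with $Y_i$ having the pattern of $Q_i$. Then $Q\in G$ and $\cE\in\mathfrak p$ act as
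\[
 W\mapsto\hat QW\hat Q^{-1},\qquad W\mapsto\hat\cE W-W\hat\cE,
\]
where $\hat Q={\rm diag}(Q_1,Q_2^{-T})$ and $\hat\cE\in\mathcal B$ is symmetric. Here $\cE=0$ exactly when $\hat\cE$ is a multiple of $I$.

\emph{Splittings and indecomposability: }A \emph{splitting} is a $\Pi\in\mathcal B$ with $\Pi^2=\Pi$ and $\Pi\ne0,I$. It need not be symmetric. Its \emph{defect} is
\[
 \delta(\Pi)=\|\Pi W(I-\Pi)\|_F+\|(I-\Pi)W\Pi\|_F .
\]
We call $A$ \emph{indecomposable} if no splitting has zero defect, i.e., no splitting commutes with $W$.

For dense factors, this says that no invertible row and column transformations bring all the $W_j$ to a common form with two diagonal blocks, where a block may lack rows or columns but not both. It is the usual notion for representations of the Kronecker quiver.

Define the linear map $T(Y)=WY-YW$ on $\mathcal B$. For $A\ne0$, let $\sigma(A)$ be its smallest \emph{nonzero} singular value with respect to the Frobenius norms. Since $\sum_j\|X{\rm vec}(W_j)\|^2=\|XH\|_F^2$ for every $X$, both $\delta$ and $\sigma$ depend only on $A$, not on the choice in (\ref{data}).

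The set of splittings is unbounded in general, so compactness does not keep the defect away from zero. The following gap is our key step.

\emph{Proposition 3: }If $A$ is indecomposable, then every splitting satisfies $\delta(\Pi)\ge\sigma(A)/4$.

\emph{Proof: }Write $\sigma=\sigma(A)$ and suppose that $\varepsilon=2\delta(\Pi)<\sigma/2$. Let $\mathcal S=\ker T$, a real algebra containing $I$, and let $\mathcal S_{\mathbb C}$ be its complex span.

First, we construct a loop of invertible matrices in $\mathcal S_{\mathbb C}$. For complex $z$ with $|z|=1$, put $R(z)=z\Pi+(I-\Pi)$ and
\[
 D(z)=R(z)WR(z)^{-1}-W=(z-1)\Pi W(I-\Pi)+(z^{-1}-1)(I-\Pi)W\Pi .
\]
Then $\|D(z)\|_F\le\varepsilon$. On the complex span of $\mathcal B$, consider
\[
 T_z(Y)=R(z)WR(z)^{-1}Y-YW=T(Y)+D(z)Y .
\]
Its kernel is $R(z)\mathcal S_{\mathbb C}$, so $T_z$ has the same rank as $T$. Also $\|T_z-T\|\le\varepsilon$. By Weyl's inequality, the smallest nonzero singular value of $T_z$ is at least $\sigma-\varepsilon$.

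Let $Y(z)$ be the orthogonal projection of $I$ onto $R(z)\mathcal S_{\mathbb C}$. It is continuous in $z$, and $Y(\bar z)=\overline{Y(z)}$. As $T_z(I-Y(z))=D(z)$ and $I-Y(z)\perp\ker T_z$,
\[
 \|I-Y(z)\|_F\le\frac{\varepsilon}{\sigma-\varepsilon}<1 .
\]
The segment from $I$ to $Y(z)$ thus consists of invertible matrices, and $\det Y(z)$ has winding number zero about the origin. Put $S(z)=R(z)^{-1}Y(z)\in\mathcal S_{\mathbb C}$. Since $\det R(z)=z^{{\rm rank}(\Pi)}$, we have
\begin{equation}\label{wind}
 {\rm wind}\left(\det S(z)\right)=-{\rm rank}(\Pi),\qquad S(\bar z)=\overline{S(z)}.
\end{equation}

Second, we compute the determinant on $\mathcal S$. By indecomposability, its only idempotents are $0$ and $I$. A finite-dimensional algebra with this property is local: its quotient $\mathbb D$ by the radical is a division algebra, and $\mathbb D$ is its only simple module. By Frobenius' theorem, $\mathbb D$ is the reals, the complex numbers or the quaternions; see \cite{Lam} for these facts. Let $p=\dim_\R\mathbb D$. For $S\in\mathcal S$, let $\nu(S)$ be the sum of the squares of the $p$ standard coordinates of its image in $\mathbb D$. Left multiplication by this image on $\mathbb D$ is $\nu(S)^{0.5}$ times an orthogonal map, so its squared determinant is $\nu(S)^p$. A composition series of the $\mathcal S$-module $\R^m$ has $m/p$ quotients, each isomorphic to $\mathbb D$. Hence
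\begin{equation}\label{det}
 (\det S)^2=\nu(S)^m .
\end{equation}
This polynomial identity extends to $\mathcal S_{\mathbb C}$, with $\nu$ extended as a complex quadratic polynomial.

The last step is to compare winding numbers. By (\ref{det}), the loop $\nu(S(z))$ avoids zero. At $z=\pm1$ the matrix $S(z)$ is real, so $\nu(S(\pm1))>0$. Along the upper half circle, the argument of $\nu(S(z))$ therefore changes by $2\pi l$ for an integer $l$. By conjugation symmetry it changes by the same amount along the lower half circle. Now (\ref{wind}) and (\ref{det}) give $-2\,{\rm rank}(\Pi)=2lm$. This is impossible, because $0<{\rm rank}(\Pi)<m$. \hfill$\square$

\subsection{The Exact Condition for Strong Convexity}

\emph{Proposition 4: }Let $A\succeq0$ be arbitrary. Criterion (\ref{cP}) is strongly convex in $G=\{Q_2\otimes Q_1\}$ if and only if $A$ is indecomposable. In that case,
\begin{equation}\label{main}
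 \kappa_G(A)\ge\frac{\sigma(A)}{4\,m_1m_2\,(m_1+m_2-1)^2}.
\end{equation}

\emph{Proof: }First, suppose that a splitting $\Pi$ commutes with $W$. Diagonalize it block by block as $\Pi=\hat Q^{-1}\hat\cE\hat Q$, choosing the signs of the eigenvectors so that each block of $\hat Q$ has positive determinant. The diagonal matrix $\hat\cE$ is not a multiple of $I$, and it commutes with $\hat QW\hat Q^{-1}$. Thus $\cE\ne0$ and $\cE QH=0$, so $\kappa_G(A)=0$.

Second, let $A$ be indecomposable, and take any $Q\in G$ and $0\ne\cE\in\mathfrak p$. Let $\alpha_i$ and $\beta_j$ be the eigenvalues of the $m_1\times m_1$ and $m_2\times m_2$ parts of $\hat\cE$. In the corresponding orthonormal eigenbases, $\cE$ multiplies the $(i,j)$ entry of an $m_1\times m_2$ matrix by $\alpha_i-\beta_j$. Let $\omega>0$ be the difference between the extreme eigenvalues of $\hat\cE$. Then $\|\cE\|_F^2\le n\omega^2$, and two consecutive eigenvalues of $\hat\cE$ differ by some $\tau\ge\omega/(m-1)$.

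As in Cheeger-type inequalities, we cut at this gap. Let $\hat\Pi$ be the spectral projector of $\hat\cE$ for the eigenvalues above it. It is a polynomial in $\hat\cE$, so $\Pi=\hat Q^{-1}\hat\Pi\hat Q$ is a splitting. The maps $W\mapsto\hat\Pi W(I-\hat\Pi)$ and $W\mapsto(I-\hat\Pi)W\hat\Pi$ define orthogonal projectors $F_+$ and $F_-$ on $\R^n$. They select disjoint sets of entries, all with $|\alpha_i-\beta_j|\ge\tau$. Hence $F_++F_-\preceq\tau^{-2}\cE^2$. By Proposition 3 and the Cauchy--Schwarz inequality,
\begin{align*}
 \sigma(A)/4\le\delta(\Pi)&=\sum_\pm\|Q^{-1}F_\pm QH\|_F
 \le\sum_\pm\|Q^{-1}F_\pm\|_F\|F_\pm QH\|_F\\
 &\le\Big(\sum_\pm\|Q^{-1}F_\pm\|_F^2\Big)^{0.5}\Big(\sum_\pm\|F_\pm QH\|_F^2\Big)^{0.5}
 \le\tau^{-2}\|Q^{-1}\cE\|_F\|\cE QH\|_F .
\end{align*}
Since $\tau^2\ge\|\cE\|_F^2/(n(m-1)^2)$, this proves (\ref{main}). \hfill$\square$

Proposition 4 reaches beyond Proposition 2. Take dense factors of size $k\ge2$ and the data $(I,J)$, where $J$ is the nilpotent Jordan block. A splitting commuting with these data would be ${\rm diag}(Y,Y)$ with $Y$ a polynomial in $J$, and the only such idempotents are $0$ and $I$. So $c$ is strongly convex. Yet $A$ has rank $2$ out of $k^2$, and it is annihilated by the nonzero nilpotent generator $W\mapsto JW-WJ$.

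\subsection{The Number of Samples}

The factors are dense in this subsection. We first determine when the modulus can be positive.

\emph{Proposition 5: }Let $r\ge1$. There is an $A$ of rank at most $r$ for which $c$ is strongly convex in $\{Q_2\otimes Q_1\}$ if and only if
\begin{equation}\label{rank}
 r\ge\frac{m_1^2+m_2^2-1}{m_1m_2}.
\end{equation}
If (\ref{rank}) holds and $r\ge3$, then $c$ is strongly convex for Lebesgue almost all $W_1,\ldots,W_r$.

\emph{Proof: }Over any field, an indecomposable $r$-tuple of $m_1\times m_2$ matrices exists exactly when $m_1^2+m_2^2-rm_1m_2\le1$ \cite{Kac,Ringel}. With Proposition 4, this gives the first claim. If moreover $r\ge3$, Kac's results \cite{Kac} (see also \cite{DM}) provide a complex tuple for which $\ker T$ consists of the multiples of $I$. So some minor of $T$ of order $\dim\mathcal B-1$ is a nonzero real polynomial in the entries of $W$. Off its zero set, no splitting commutes with $W$. \hfill$\square$

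For $m_1=m_2\ge2$, the least rank is therefore two, and three generic samples suffice in every size. The bound (\ref{main}) decreases polynomially with the dimensions. The next result shows that some polynomial loss is unavoidable at low rank, and locates the sample size at which it disappears.

\emph{Proposition 6: }Let $G$ have $d$ dense Kronecker factors whose sizes sum to $m$. Let $A=r^{-1}\sum_{j=1}^rh_jh_j^T$ with independent $h_j\sim\mathcal N(0,\Sigma)$. There is an absolute constant $C$ such that, if $0<\eta<1$ and $r\ge C(m\log(2d)+\log(1/\eta))$, then with probability at least $1-\eta$,
\begin{equation}\label{lowerk}
 \kappa_G(A)\ge0.3\,\lambda_G(\Sigma)\ge0.3\,\lambda_{\min}(\Sigma)^{0.5}.
\end{equation}
Conversely, for $d=2$, every $A\succeq0$ of rank at most $r$ satisfies
\begin{equation}\label{upperk}
 \kappa_G(A)^2\le\frac{r}{\max(m_1,m_2)}\cdot\frac{\tr(A)}{n}.
\end{equation}

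\emph{Proof: }Choose $\mathfrak a$ diagonal and $u_i=e_i$. The vectors $Q^Tu_i$ defining $\lambda_G$ are then product vectors $x=x_d\otimes\cdots\otimes x_1$. We use the small-ball method of \cite{KM}. The sets $\{h\,|\,(h^Tx)^2\ge t\}$ are described by one polynomial inequality of degree $2d+2$ with $m+1$ real parameters. By \cite{GJ}, their VC dimension $V$ is at most $2(m+1)\log_2(8e(2d+2))$. By the uniform convergence theorem \cite{AB}, a constant times $V+\log(1/\eta)$ samples bring all their empirical frequencies within $1/4$ of their probabilities, except with probability $\eta$. For $t=0.36\,x^T\Sigma x$, the probability of the set exceeds $1/2$. Hence $x^TAx\ge0.09\,x^T\Sigma x$ for all product vectors, and (\ref{lowerk}) follows from Proposition 2.

For (\ref{upperk}), assume $m_2\ge m_1$ and use (\ref{data}). Choose $i$ with $\sum_j\|e_i^TW_j\|^2\le\tr(A)/m_1$. Take $\cE=I\otimes e_ie_i^T$ and $Q_1=I$. Let $Q_2$ be the identity on the span of the vectors $W_j^Te_i$, and $t$ times the identity on its orthogonal complement. Then $\|\cE\|_F^2=m_2$ and $\|\cE QH\|_F^2\le\tr(A)/m_1$, while $\|Q^{-1}\cE\|_F^2=\|Q_2^{-1}\|_F^2$ has a limit of at most $r$ as $t\to\infty$. Substitute these into (\ref{kappa}). \hfill$\square$

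For $\Sigma=I$, (\ref{upperk}) gives $E[\kappa_G(A)^2]\le r/\max(m_1,m_2)$. So with two factors, a dimension-free modulus takes order $m_1+m_2$ samples, compared with $m_1m_2$ for $A\succ0$.

\section{Linear Convergence of Stochastic Fitting in GL$(n,\R)$}

Now let $H\succ0$ and $h_t=Hv_t$, with independent $v_t\sim\mathcal N(0,I)$. The basic method of \cite[Sec.~III.B]{Li24}, with its averaging parameter $\beta$ set to zero, is
\begin{equation}\label{sgd}
 Q_{t+1}=Q_t-\mu\,\frac{a_ta_t^T-b_tb_t^T}{\|a_t\|^2+\|b_t\|^2}\,Q_t,
 \qquad a_t=Q_th_t,\quad b_t=Q_t^{-T}v_t .
\end{equation}
Standard convex theory does not apply directly. The curvature of $c$ is unbounded, and the step size depends on the same sample as the gradient. We work instead with
\[
 \Phi(Q)=\tr(M+M^{-1})-2n,\qquad M=QHQ^T,
\]
a symmetrized form of the trace and determinant potential of Byrd and Nocedal \cite{BN}. The matrix $\tilde M=H^{0.5}PH^{0.5}$ has the same spectrum as $M$, and $c(P)-c(H^{-1})=\tr(H(\tilde M+\tilde M^{-1}-2I))$. This excess therefore lies between $\lambda_{\min}(H)\Phi$ and $\lambda_{\max}(H)\Phi$.

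\emph{Proposition 7: }Let $Z=E_v[H^{0.5}vv^TH^{0.5}/(v^THv)]$ and $\rho=\lambda_{\min}(Z)$. For every invertible $Q_0$ and every $0<\mu<2/3$, the sequence $\Phi(Q_t)$ is almost surely nonincreasing, and
\begin{equation}\label{rate}
 E[\Phi(Q_t)]\le\left(1-\mu(2-3\mu)\rho\right)^t\Phi(Q_0),
 \qquad \rho\ge\frac{\lambda_{\min}(H)}{\tr(H)+2\lambda_{\min}(H)} .
\end{equation}
For no $H$ does (\ref{rate}) hold for all $Q_0$ and $t$ with a factor smaller than $1-4\mu\rho$.

\emph{Proof: }Drop the index $t$ and note that $a=Mb$. The update is unchanged by scaling $v$, so assume $\|a\|^2+\|b\|^2=1$. Put $\Delta=aa^T-bb^T$, so that $\|\Delta\|\le1$. The next value of $M$ is $(I-\mu\Delta)M(I-\mu\Delta)$; denote its potential by $\Phi'$.

First, we prove the pathwise bound
\begin{equation}\label{descent}
 \Phi-\Phi'\ge\mu(2-3\mu)\,\xi,\qquad \xi=\tr\left(\Delta(M-M^{-1})\right).
\end{equation}
Write $(1-x)^{-2}=1+2x+x^2\psi(x)$, where $\psi(x)=2/(1-x)+1/(1-x)^2$. This function is positive and increasing for $x<1$, with $\psi(0)=3$. For $0\le x\le1$,
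\begin{equation}\label{psi}
 (1-x)\psi(\mu x)\le(1-x)\psi(2x/3)=\frac{3-13x/3+4x^2/3}{1-4x/3+4x^2/9}\le3 .
\end{equation}
Direct expansion gives
\[
 \Phi-\Phi'-\mu(2-3\mu)\xi=\mu^2\left[\tr(F_1M)+\tr(F_2M^{-1})\right],
\]
where $F_1=3\Delta-\Delta^2$ and $F_2=-3\Delta-\Delta^2\psi(\mu\Delta)$. Put $s=a^Tb>0$. By the Cauchy--Schwarz inequality, $M-aa^T/s$ is positive semidefinite, and it annihilates $b$. Likewise, $M^{-1}-bb^T/s$ is positive semidefinite and annihilates $a$. Thus (\ref{descent}) follows from three inequalities.
\begin{enumerate}
\item For $y\perp b$, we have $y^TF_1y=(a^Ty)^2(3-\|a\|^2)\ge0$.
\item For $y\perp a$, we have $y^TF_2y=(b^Ty)^2\left(3-b^T\psi(\mu\Delta)b\right)\ge0$. This is (\ref{psi}) with $x=\|a\|^2$, since $\Delta\preceq xI$ and $\|b\|^2=1-x$.
\item We have $a^TF_1a+b^TF_2b\ge0$. Indeed, in an orthonormal eigenbasis of $\Delta$, the eigenvalues are $x_i=a_i^2-b_i^2$, and the expression equals $\sum_ix_i^2\left(3-a_i^2-b_i^2\psi(\mu x_i)\right)$. If $x_i\le0$, then $a_i^2+b_i^2\psi(\mu x_i)\le a_i^2+3b_i^2\le3$. If $x_i>0$, then $b_i^2\le(1-x_i)/2$, and (\ref{psi}) gives $a_i^2+b_i^2\psi(\mu x_i)\le5/2$.
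\end{enumerate}

Second, we average $\xi$. Let $\Gamma=M+M^{-1}-2I\succeq0$, $u=M^{0.5}b/\|M^{0.5}b\|$ and $\phi=u^T\Gamma u$. Then $\tr(\Gamma)=\Phi$, and
\begin{equation}\label{xi}
 \xi=\frac{u^T(M-M^{-1})^2u}{u^T(M+M^{-1})u}=\frac{u^T\Gamma^2u+4\phi}{\phi+2}\ge\frac{\phi^2+4\phi}{\phi+2}\ge\phi .
\end{equation}
The matrix $U=M^{0.5}Q^{-T}H^{-0.5}$ is orthogonal and independent of $v$, and $u=UH^{0.5}v/\|H^{0.5}v\|$. Hence $E_v[\phi]=\tr(\Gamma UZU^T)\ge\rho\Phi$. With (\ref{descent}), this proves the monotonicity and the contraction.

By sign symmetry, $Z$ is diagonal in an eigenbasis of $H$, with entries $\lambda_iE[v_i^2/(v^THv)]$. The bound on $\rho$ follows from
\[
 1=\left(E[v_i^2]\right)^2\le E\left[v_i^2/(v^THv)\right]E\left[v_i^2\,v^THv\right]
 =E\left[v_i^2/(v^THv)\right]\left(\tr(H)+2\lambda_i\right).
\]

The last step is the lower bound. Since $\psi>0$, the same expansion gives $\Phi'\ge\Phi-2\mu\xi$, and (\ref{xi}) gives $\xi\le(2+\Phi/2)\phi$. Let $w$ be a unit eigenvector of $Z$ for $\rho$, and take $Q_0=(I+\varepsilon ww^T)^{0.5}H^{-0.5}$ with $\varepsilon>0$. Then $U=I$ and $\Gamma=\Phi ww^T$, so $E_v[\Phi']\ge(1-(4+\Phi)\mu\rho)\Phi$. Let $\varepsilon\to0$. \hfill$\square$

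With $\mu=1/3$, the factor is $1-\rho/3$, however poor the initial guess is. Eigenvalues of expected projectors such as $Z$ also govern the randomized quasi-Newton updates of \cite{GR}. Proposition 7 covers the triangular method of \cite{Li24} with exact QR decomposition as well, because it produces the same sequence $P_t$. Some restriction on $\mu$ is needed: for $n=1$, the update of $M$ has derivative $1-2\mu$ at $M=1$, so it is not a contraction when $\mu\ge1$.

\section{Conclusion}

A nonsingular Hessian is far more than strongly convex Hessian fitting requires in structured groups. For two Kronecker factors, the exact requirement is indecomposability of the data (Proposition 4). The least rank is given by (\ref{rank}), and the modulus becomes dimension-free at a sample size of order $m_1+m_2$. For other admissible groups, Proposition 2 gives a sufficient condition. In GL$(n,\R)$, the stochastic iteration converges linearly from every initial guess (Proposition 7). We have not determined the best dimension factor in (\ref{main}), the exact condition for three or more Kronecker factors, or whether (\ref{sgd}) contracts globally for $2/3\le\mu<1$.

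\section*{Appendix: A Group in Which the Necessary Condition Is Not Sufficient}

Consider the admissible subgroup of GL$(17,\R)$ given by
\[
 G=\left\{t\,{\rm diag}(Q_1,\;Q_2,\;Q_2\otimes Q_1,\;\det Q_1,\;1)\;\big|\;t>0,\ Q_1,Q_2\in{\rm GL}^+(3,\R)\right\},
\]
and let $A={\rm diag}\left(e_1e_1^T,\;e_3e_3^T,\;{\rm vec}(I){\rm vec}(I)^T,\;1,\;1\right)$. The generators are
\[
 X=\tau I+{\rm diag}\left(X_1,\;X_2,\;I\otimes X_1+X_2\otimes I,\;\tr(X_1),\;0\right).
\]
The equation $XA=0$ forces $\tau=0$, $\tr(X_1)=0$, $X_2=-X_1^T$, $X_1e_1=0$ and $e_3^TX_1=0$. Then $X_1$ is strictly upper triangular and $X$ is nilpotent. No nonzero $Q^{-1}\cE Q$ with $\cE\in\mathfrak p$ is nilpotent, so the necessary condition of Section III holds.

Now take $t=1$, $\varepsilon>0$ and
\[
 Q_1^{-1}=\begin{bmatrix}0&1&1\\1&-\varepsilon&-\varepsilon\\-\varepsilon&\varepsilon^2&0\end{bmatrix},\qquad
 Q_2^{-1}=\begin{bmatrix}\varepsilon&\varepsilon^2&0\\1&\varepsilon&-\varepsilon\\0&1&-1\end{bmatrix}.
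\]
Both matrices have determinant $\varepsilon^2$, and $Q_2^{-T}Q_1^{-1}={\rm diag}(1,\varepsilon^2,\varepsilon^2)$. Hence $Q_1Q_2^T$ is diagonal. Also, $Q_1e_1=(\varepsilon,1,0)^T$ and $Q_2e_3=(-\varepsilon,1,0)^T$. Let $\cE$ be the generator with $\tau=0$ and $X_1=-X_2={\rm diag}(1,0,-1)$. Then $\|\cE QH\|_F=\sqrt2\,\varepsilon$, while $Q^{-1}$ stays bounded as $\varepsilon\to0$. Therefore $\kappa_G(A)=0$.

\end{document}
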